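\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Multi-Attribute Proportional Representation,\\ One Swap at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider committees drawn from an arbitrary pool of candidates described by $p$ attributes, and we ask whether such a committee can change gradually while staying representative. We show that any two committees of equal size are joined by a sequence of single swaps along which the seat count of every attribute value stays within $O(\sqrt p)$ of the range between its initial and final counts. The bound is tight, and it does not depend on the sizes of the pool, of the committee, or of the attribute domains. It follows from a dimension-free Steinitz lemma with backtracking: vectors of Euclidean norm at most one that sum to zero can all be collected, adding or removing one at a time, so that every intermediate sum has maximum norm at most $720$. The proof is topological and gives no polynomial bound on the number of steps.

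We also address the Alabama paradox. If the targets can be met by a fractional committee of size $n$, then for each integer $T\ge2$ one can compute in polynomial time committees of sizes $1,\ldots,n$, each within $O(pT)$ seats of every quota, such that at most one member is dismissed during any $T$ consecutive enlargements. We leave open whether dismissals can be avoided altogether with an error depending only on $p$.
\end{abstract}

\section{Introduction}

Suppose that a town appoints an advisory panel, and wants it to be evenly split by gender, by age (junior or senior) and by affiliation (local or external). Five people have volunteered:

\begin{center}
\begin{tabular}{c|ccc}
Name & Gender & Age & Affiliation\\ \hline
Ada & $F$ & $J$ & $L$\\
Bea & $F$ & $S$ & $E$\\
Carl & $M$ & $J$ & $E$\\
Dan & $M$ & $S$ & $L$\\
Eve & $F$ & $J$ & $E$
\end{tabular}
\end{center}

The only evenly split panel of size two is \{Dan, Eve\}, and the only one of size four is \{Ada, Bea, Carl, Dan\}. Thus, if the town insists on its targets, Eve loses her seat when the panel grows. Now let Finn, a senior external man, join the pool. The panel \{Ada, Dan, Eve, Finn\} is evenly split as well, and the town may wish to rotate to it. If members are replaced one at a time, the panel has to miss its targets along the way.

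In this example the damage is one seat. With many attributes, some of which have thousands of values (such as occupation or home municipality), it is not clear that the damage is bounded at all. The representative committees might form distant clusters, with only badly skewed committees between them.

We study this question in the model of Lang and Skowron~\cite{LS}, where it underlies two of the main themes. Their algorithm for the multi-attribute Hamilton rule is a local search by swaps, and they show that it can stop far from the optimum. One would like to know how much worse the committee must become before it can improve. They also show that neither of their two rules is house monotone when some combinations of attribute values are in short supply. One would like to know how close to monotone an accurate rule can be.

Our main result is that any two committees of the same size are joined by single swaps at a cost of $O(\sqrt p)$ seats per attribute value, where $p$ is the number of attributes (Theorem~\ref{thm:swap}). Nothing is assumed about the pool, and the order $\sqrt p$ is optimal. The result comes from a statement about arbitrary vectors (Theorem~\ref{thm:walk}). The recently proved Koml\'os conjecture~\cite{GFL1} says that vectors of Euclidean norm at most one have a signing of constant discrepancy. We show that any two such signings are connected by single sign changes, through signings whose discrepancy is larger by at most a constant. We use a variant of a potential function of Guo, Fang and Lu~\cite{GFL2}. They use one direction of negative curvature to rule out local minima; we use three to rule out mountain passes.

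This theorem asserts existence, and its paths may be long. Our second result is constructive, at the price of a larger error. For targets that can be met fractionally, we enlarge a committee seat by seat, keeping it within $O(pT)$ seats of every quota and dismissing at most one member in any $T$ consecutive steps (Theorem~\ref{thm:grow}). The same construction gives swap paths of linear length with error $O(p)$. For arbitrary pools, the published bounds that we know of for these problems grow with the number of candidates or of attribute values.

Section~\ref{sec:prelim} recalls the link between monotone apportionment and rearrangements of vectors, and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:swap} and~\ref{sec:grow} contain the two results. We compare them with earlier work in Section~\ref{sec:related}, describe their limits in Section~\ref{sec:discussion}, and conclude in Section~\ref{sec:conclusion}.

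\section{Preliminaries: Monotone Apportionment and Rearrangements}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, $a^+=\max(a,0)$, and $\one_I$ for the indicator vector of a set $I$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

An apportionment method is \emph{house monotone} if no party loses a seat when the house grows. A failure of this property is called the \emph{Alabama paradox}. The quota method of Balinski and Young~\cite{BY} is house monotone and keeps every party within one seat of its exact share; see also Tijdeman~\cite{Tij}.

A house monotone method hands out the seats in some order. Represent each seat by the indicator vector of its party, minus the vector of vote shares. The method is accurate if all partial sums of these vectors are small. The \emph{Steinitz problem} asks for such an order for an arbitrary family $v_1,\ldots,v_n\in\R^d$ with sum zero. In the version relevant to us, $\|v_c\|_2\le1$ for all $c$, and partial sums are measured in the maximum norm. They can be kept within $O(\sqrt{\log n})$, by Banaszczyk's theorem~\cite{Ban} and Chobanyan's rearrangement argument (see~\cite{BN}), and also within $O(\sqrt d)$~\cite{OAI}. To our knowledge it is open whether an absolute constant suffices.

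\section{The Model}\label{sec:model}

\subsection{Candidates, Groups and Targets}

We follow~\cite{LS}. There are $p$ attributes with finite domains, and a database $C$ of $m$ candidates. Each candidate has one value of each attribute. With every attribute value we associate a \emph{group} $S\subseteq C$, consisting of the candidates who have this value. Each candidate thus belongs to exactly $p$ groups. Let $d$ be the number of groups, and let $\chi(c)\in\{0,1\}^d$ record the groups of candidate $c$.

A \emph{target} $\pi$ assigns a share $\pi_S\ge0$ to each group, and the shares of each attribute sum to one. A \emph{committee} is a subset $W\subseteq C$. Its \emph{deviation}, measured in seats, is
\[
\max_S\big|\,|W\cap S|-|W|\pi_S\,\big| .
\]
A committee with deviation zero is \emph{perfect}. For a vector $y$ indexed by candidates we write $y(S)=\sum_{c\in S}y_c$, and $|y|$ for the sum of all its entries.

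\begin{definition}
A target $\pi$ is \emph{attainable at size $n$} if some $y\in[0,1]^C$ satisfies $y(S)=n\pi_S$ for all groups $S$.
\end{definition}

This is much weaker than the full supply property of~\cite{LS}, which asks for $n$ candidates with every combination of values. For instance, the distribution of values in the database itself is attainable at every size up to $m$.

\subsection{Changing a Committee}

\begin{definition}
Let $|A|=|B|$. A \emph{swap path} from $A$ to $B$ is a sequence of committees that starts with $A$, ends with $B$, and replaces one member in each step. It has \emph{detour} at most $\delta$ if for each committee $W$ on the path there is $t\in[0,1]$ such that
\[
\big|\,|W\cap S|-(1-t)|A\cap S|-t|B\cap S|\,\big|\le\delta\qquad\text{for all groups }S .
\]
\end{definition}

Thus, if $A$ and $B$ satisfy some lower and upper quotas on the groups, no committee on the path violates any of them by more than $\delta$ seats.

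In a sequence of committees $W_0,W_1,\ldots$ with $|W_k|=k$, we say that the members of $W_{k-1}\setminus W_k$ are \emph{dismissed} in step $k$. If nobody is ever dismissed, then no group ever loses a seat, which is the multi-attribute form of house monotonicity. The converse holds when some attribute identifies the candidates.

\section{Connecting Two Committees by Swaps}\label{sec:swap}

We show that the Steinitz problem has a constant bound once a vector that has been added may be taken back and added again later.

\begin{theorem}\label{thm:walk}
Let $v_1,\ldots,v_n\in\R^d$ satisfy $\|v_c\|_2\le1$ and $\sum_cv_c=0$. There is a sequence of sets $\emptyset=I_0,I_1,\ldots,I_N=[n]$, in which consecutive sets differ in one element, such that $\|\sum_{c\in I_i}v_c\|_\infty\le720$ for all $i$.
\end{theorem}

The diagonal of the cube $[0,1]^n$ joins $\emptyset$ to $[n]$ with no error at all. Our task is to replace it with a path along the edges of the cube. We first define a region of good points for each set of free coordinates. We then show that freeing one more coordinate never connects vertices that were not connected before.

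\subsection{A Potential Function}

Let $(a_{rc})$ be the matrix with $2d$ rows whose column $c$ is $(v_c,-v_c)/\sqrt2$. Then $\sum_ra_{rc}^2\le1$ for each $c$. We set
\[
e_r(x)=\sum_{c\in[n]}a_{rc}x_c,\qquad N_r(Y)=\sum_{c\in Y}a_{rc}^2,\qquad K=100,\qquad\eta=\frac1{3n}.
\]
A coordinate $c$ is \emph{settled} at $x\in[0,1]^n$ if $\min(x_c,1-x_c)\le\eta$.

Fix a set $J\subseteq[n]$ of free coordinates. The \emph{core} $J_r$ of row $r$ is the largest set $Y\subseteq J$ such that $0<Ka_{rc}^2\le N_r(Y)$ for all $c\in Y$. It is well defined because such sets are closed under unions, and it may be empty. Let $\sigma_r=\sqrt{N_r(J_r)}$. Row $r$ is \emph{large} if $N_r(J)>K$. Otherwise it is \emph{medium} if $J_r\ne\emptyset$, and \emph{small} if $J_r=\emptyset$. The \emph{slack} of a medium or small row is
\[
s_r(x)=5K-e_r(x)-\sum_{c\in J\setminus J_r}(a_{rc}^+-a_{rc}x_c)
-\sqrt K\Big(3\sigma_r+\frac1{\sigma_r}\sum_{c\in J_r}a_{rc}^2x_c(1-x_c)\Big),
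\]
where the last term is omitted for a small row. The slack does not depend on the coordinates in $J\setminus J_r$.

Let $P_J$ be the set of points $x\in[0,1]^n$ at which all coordinates outside $J$ are settled, $e_r(x)=0$ for all large rows, and $s_r(x)\ge0$ for all small rows. This set is compact. For a medium row, let $w_r=K^3s_r^{-4}$, and let $q_r\in\R^J$ have entries $a_{rc}^2$ on $J_r$ and $0$ elsewhere. Consider the $J\times J$ matrix
\[
M_J(x)=\sum_{r\text{ medium}}w_r(x)\,q_rq_r^\top+\sum_{r\text{ large}}\diag\big((a_{rc}^2)_{c\in J}\big)+\frac1n\one\one^\top ,
\]
and let $\lambda_J(x)$ be its largest eigenvalue, with $\lambda_\emptyset=0$. The potential is
\[
\Phi_J(x)=\big((\lambda_J(x)-8)^+\big)^3+\frac1n\sum_{c\in J}x_c(1-x_c)
\]
if all medium slacks are positive, and $\Phi_J(x)=\infty$ otherwise. The \emph{good region} is
\[
G_J=\{x\in P_J:\Phi_J(x)\le1\}.
\]
The potential tends to infinity as a medium slack tends to zero, so $G_J$ is compact. All entries of $M_J$ are positive, so $\lambda_J$ is a simple eigenvalue. Hence $\Phi_J$ is twice continuously differentiable wherever it is finite.

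The Gram matrix of squared entries, its two correction terms, the removal of dominant entries and the cubic penalty are due to Guo, Fang and Lu~\cite{GFL2}, who build on~\cite{BJ,GK}. Their potential depends on the history of an algorithm. Ours depends only on $J$ and $x$, which we need in order to compare different ways of reaching the same point. The proofs of the next two lemmas adapt their calculations, and are given in full in the appendix.

\begin{lemma}\label{lem:basic}
The good regions have the following properties.
\begin{enumerate}
\item[(i)] If $x\in G_J$, then $e_r(x)\le5K$ for all rows $r$.
\item[(ii)] For each $t\in[0,1]$ we have $t\one\in G_{[n]}$.
\item[(iii)] If $x\in G_J$ and $c\in J$ is settled at $x$, then $x\in G_{J\setminus\{c\}}$.
\end{enumerate}
\end{lemma}

A direction $h\in\R^n$ is \emph{feasible} if it is supported on $J$ and $e_r(h)=0$ for all large rows. If $x\in P_J$, $h$ is feasible, and $x+h\in[0,1]^n$, then $x+h\in P_J$.

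\begin{lemma}\label{lem:curv}
If $|J|\ge7$ and $x\in G_J$, then the Hessian of $\Phi_J$ at $x$ is negative definite on some three-dimensional space of feasible directions.
\end{lemma}

\subsection{From Curvature to Connectivity}

Call a set $I\subseteq[n]$ \emph{balanced} if $e_r(\one_I)\le507$ for all $r$. Consider the graph on balanced sets in which two sets are adjacent when they differ in one element. We will label every good point with a component of this graph. The guiding principle comes from Morse theory~\cite{Mil}: as a sublevel set grows, its components can merge only at critical points of index one. Our regions have corners and may have degenerate critical points, so we argue directly.

\begin{lemma}\label{lem:label}
For each $J\subseteq[n]$ there is a locally constant map $\kappa_J$ from $G_J$ to the set of components, such that:
\begin{enumerate}
\item[(a)] $\kappa_\emptyset(x)$ is the component of $\{c:x_c>1/2\}$;
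\item[(b)] $\kappa_J(x)=\kappa_{J\setminus\{c\}}(x)$ whenever $c\in J$ is settled at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $|J|\le6$ and $x\in G_J$. Consider the sets $I$ with $I\setminus J=\{c\notin J:x_c>1/2\}$. By Lemma~\ref{lem:basic}(i), each of them satisfies $e_r(\one_I)\le5K+6+n\eta\le507$. They form a subcube, so they lie in one component. We take it as $\kappa_J(x)$. This map is locally constant and satisfies (a) and (b).

Now let $|J|\ge7$, and assume that the maps are defined for all smaller sets. We write $\Phi=\Phi_J$ and $Z_\alpha=\{x\in P_J:\Phi(x)\le\alpha\}$. Neighbourhoods and strict sublevel sets are taken in $P_J$. Let $E$ be the set of points of $G_J=Z_1$ at which some $c\in J$ is settled.

For $x\in E$ and such a $c$, put $\kappa(x)=\kappa_{J\setminus\{c\}}(x)$. This is defined by Lemma~\ref{lem:basic}(iii). It does not depend on the choice of $c$, since two choices $c,c'$ both give $\kappa_{J\setminus\{c,c'\}}(x)$. The set $E$ is a finite union of closed sets on each of which $\kappa$ is locally constant, so $\kappa$ is locally constant on $E$. It remains to extend $\kappa$ to $Z_1$. Lemma~\ref{lem:curv} gives:
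\begin{equation}\label{eq:nomin}
\text{no point of $Z_1\setminus E$ is a local minimum of $\Phi$ on $P_J$.}
\end{equation}

Call a level $\alpha\le1$ \emph{admissible} if the restriction of $\kappa$ to $E\cap Z_\alpha$ has a locally constant extension to $Z_\alpha$. Such an extension is unique. Indeed, the set where two extensions differ is compact, open in $Z_\alpha$, and disjoint from $E$. If it were nonempty, a minimiser of $\Phi$ on it would contradict~\eqref{eq:nomin}. Negative levels are admissible, and so is every level below an admissible one. Let $\alpha$ be the supremum of the admissible levels. By uniqueness, the extensions combine into a locally constant map on $\{\Phi<\alpha\}$, which we also denote by $\kappa$.

\medskip\noindent\emph{Step 1: the level $\alpha$ is admissible.}
The map $\kappa$ is now defined on $\Omega=\{\Phi<\alpha\}\cup(E\cap Z_\alpha)$, and this set is dense in $Z_\alpha$ by~\eqref{eq:nomin}. It suffices to find, for each $z\in Z_\alpha$, an open neighbourhood $O$ such that $\kappa$ is constant on $O\cap\Omega$. Assigning this constant to $z$ then gives a locally constant extension.

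If $\min(z_c,1-z_c)<\eta$ for some $c\in J$, then all points of $Z_\alpha$ near $z$ lie in $E$, and we are done. So assume that $z_c\in[\eta,1-\eta]$ for all $c\in J$. If $z\in E$, fix a coordinate $c_0\in J$ that is settled at $z$. By Lemma~\ref{lem:curv} there is a plane $V$ of feasible directions on which the Hessian at $z$ is negative definite. When $z\in E$, we choose $V$ so that $h_{c_0}=0$ for all $h\in V$.

Take $\rho>0$ and $O$ so small that, for each $x\in O$, the disc $\{x+h:h\in V,\ \|h\|_2\le\rho\}$ lies in $P_J$ and $\Phi$ is finite and strictly concave on it. Let
\[
\Gamma=\{h\in V:\|h\|_2=\rho,\ \langle\nabla\Phi(z),h\rangle\le0\}.
\]
This is a closed half-circle or a full circle. By strict concavity, $\Phi<\alpha$ on the connected compact set $z+\Gamma$. Thus $\kappa$ takes a single value $\kappa_0$ on it. After shrinking $O$, we have $\Phi<\alpha$ and $\kappa=\kappa_0$ on $x+\Gamma$ for all $x\in O$.

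Consider $x\in O$ with $\Phi(x)<\alpha$. Any two closed halves of a circle intersect, so some $h\in\Gamma$ satisfies $\langle\nabla\Phi(x),h\rangle\le0$. By concavity, the segment from $x$ to $x+h$ lies in $\{\Phi<\alpha\}$. Hence $\kappa(x)=\kappa(x+h)=\kappa_0$.

It remains to treat the points of $O\cap E$. If $z\notin E$, we shrink $O$ so that there are none. If $z\in E$, take any $h\in\Gamma$. Along the segment from $z$ to $z+h$ we have $\Phi\le\alpha$, and coordinate $c_0$ does not move. The segment therefore lies in $E$, and $\kappa(z)=\kappa_0$. Since $\kappa$ is locally constant on $E$, we can shrink $O$ so that $\kappa=\kappa_0$ on $O\cap E$.

\medskip\noindent\emph{Step 2: $\alpha=1$.}
By Step~1, $\kappa$ is locally constant on the compact set $Z_\alpha\cup E$. The preimages of its finitely many values are disjoint compact sets, so they have disjoint open neighbourhoods. If $\alpha<1$, then by compactness the union of these neighbourhoods contains $Z_{\alpha'}$ for some $\alpha'\in(\alpha,1]$. Labelling each neighbourhood with the corresponding value shows that $\alpha'$ is admissible, a contradiction.

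The extension of $\kappa$ to $Z_1$ is the required map $\kappa_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
By Lemma~\ref{lem:basic}(ii), the diagonal is a connected subset of $G_{[n]}$. Hence $\kappa_{[n]}(0)=\kappa_{[n]}(\one)$. All coordinates are settled at $0$ and at $\one$, so repeated use of (b) gives $\kappa_\emptyset(0)=\kappa_\emptyset(\one)$. By (a), the sets $\emptyset$ and $[n]$ are joined by a path of balanced sets. Every balanced set $I$ satisfies $\|\sum_{c\in I}v_c\|_\infty\le507\sqrt2<720$.
\end{proof}

\subsection{Consequences for Committees}

\begin{theorem}\label{thm:swap}
In every database with $p$ attributes, any two committees $A$ and $B$ of equal size are joined by a swap path with detour at most $2100\sqrt p$. Each committee on this path contains $A\cap B$ and is contained in $A\cup B$.
\end{theorem}

\begin{proof}
Let $A\setminus B=\{a_1,\ldots,a_n\}$ and $B\setminus A=\{b_1,\ldots,b_n\}$, where we may assume $n\ge1$. Put $u_i=\chi(b_i)-\chi(a_i)$, and let $\bar u$ be the mean of these vectors. The vectors $u_i-\bar u$ sum to zero and have Euclidean norm at most $2\sqrt{2p}$. For $I\subseteq[n]$, let $W_I$ arise from $A$ by replacing $a_i$ with $b_i$ for all $i\in I$. With $t=|I|/n$ we have
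\[
\sum_{c\in W_I}\chi(c)-(1-t)\sum_{c\in A}\chi(c)-t\sum_{c\in B}\chi(c)=\sum_{i\in I}(u_i-\bar u).
\]
Changing one element of $I$ is a swap. Theorem~\ref{thm:walk} thus gives a swap path with detour at most $720\cdot2\sqrt{2p}\le2100\sqrt p$.
\end{proof}

In particular, fix any target and let $B$ be a committee of minimum deviation. From every committee $A$ of the same size, single swaps lead to $B$ while the deviation never exceeds that of $A$ by more than $2100\sqrt p$. The same reduction applies to signings.

\begin{corollary}
Let $\|v_c\|_2\le1$ for $c\in[n]$, and let $\varepsilon,\varepsilon'\in\{-1,1\}^n$ give signed sums of maximum norm at most $\Delta$. Then $\varepsilon$ can be turned into $\varepsilon'$ by changing one sign at a time, so that all signed sums on the way have maximum norm at most $\Delta+2880$.
\end{corollary}

\begin{proof}
Take the vectors $(\varepsilon'_c-\varepsilon_c)v_c$ for which $\varepsilon_c\ne\varepsilon'_c$. After subtracting their mean, they have Euclidean norm at most $4$. By Theorem~\ref{thm:walk}, we can stay within $4\cdot720$ of the segment between the two signed sums.
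\end{proof}

The standard Hadamard construction shows that the order $\sqrt p$ in Theorem~\ref{thm:swap} is optimal, even for binary attributes.

\begin{example}\label{ex:lower}
Let $k=2^s\ge4$ and $p=k-1$. There is one attribute, with values $\pm1$, for each nonzero $u\in\mathbb F_2^s$, and all target shares are $1/2$. Committee $A$ has one candidate for each $z\in\mathbb F_2^s$, whose value on attribute $u$ is $(-1)^{\langle u,z\rangle}$. Committee $B$ consists of $k$ other candidates: half of them have all values $+1$, and half have all values $-1$. The database is $A\cup B$, and both committees are perfect.

Every swap path from $A$ to $B$ visits a committee $W$ with $|W\cap A|=k/2$. Let $f(u)=\sum_{z\in W\cap A}(-1)^{\langle u,z\rangle}$. The sum of the values of attribute $u$ over $W$ equals $f(u)+b$, where $b$ does not depend on $u$. Parseval's identity gives $\sum_{u\ne0}f(u)^2=k^2/4$, and Fourier inversion gives $\sum_{u\ne0}f(u)=\pm k/2$. Therefore
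\[
\frac1p\sum_{u\ne0}(f(u)+b)^2\ge\frac{k^2}{4p}-\frac{k^2}{4p^2}\ge\frac p4 .
\]
Some attribute thus has $|f(u)+b|\ge\sqrt p/2$. So the deviation of $W$, and the detour of the path, are at least $\sqrt p/4$. \qed
\end{example}

\section{Enlarging a Committee}\label{sec:grow}

The path from Theorem~\ref{thm:walk} may go back and forth many times. For apportionment we want almost every step to be a plain addition. We now achieve this with an error that is linear in $p$. We begin with the case where the final committee is given.

\begin{proposition}\label{prop:grow}
Let $B$ be a committee of size $n\ge1$, and let $T\ge2$ be an integer. One can compute in polynomial time sets $W_0,\ldots,W_n\subseteq B$ with $|W_k|=k$ such that
\[
\Big|\,|W_k\cap S|-\frac kn|B\cap S|\,\Big|\le120pT\qquad\text{for all $k$ and all groups $S$,}
\]
and at most one dismissal occurs in any $T$ consecutive steps.
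\end{proposition}

The construction repeatedly bisects the range of sizes. If we rounded each midpoint to a committee, the errors would add up over $\log n$ levels. Instead, we leave a few candidates fractional, so that a group has no error at all while many of its members are undecided. These fractional candidates cause the dismissals, and a weight function shows that they are rare.

\begin{proof}
We discard all candidates outside $B$, and set $\varepsilon=2/T$ and $L=120pT$. A vector $z\in[0,1]^B$ is \emph{exact} on $S$ if $z(S)=|z||S|/n$.

We maintain a list of vectors in $[0,1]^B$ with strictly increasing integer sizes. Initially it is $(0,\one)$. Two consecutive vectors form a \emph{window} $I=(z,z')$, of length $\ell=|z'|-|z|$. A candidate $c$ is \emph{undecided} in $I$ unless $z_c=z'_c\in\{0,1\}$. Let $U$ be the set of undecided candidates, and let $u_S=|S\cap U|$. A group is \emph{large} in $I$ if $u_S>L$. A vector $y\in[0,1]^B$ \emph{fits} $I$ if it agrees with $z$ outside $U$ and $|z|\le|y|\le|z'|$. Every window will satisfy three conditions.
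\begin{enumerate}
\item[(1)] Both ends are exact on every large group.
\item[(2)] If $S$ is not large and $y$ fits $I$, then $\big|y(S)-|y||S|/n\big|\le L$.
\item[(3)] The weight $\omega(I)=|U|+\frac\varepsilon p\sum_{S\text{ large}}(u_S-L/4)$ is at most $(1+\varepsilon)\ell$.
\end{enumerate}

Condition (2) holds automatically for a group with $u_S\le L$ on which both ends are exact. Indeed, $y(S)$, $z(S)$ and $z'(S)$ lie in a common interval of length $u_S$, and $|y||S|/n$ lies between the last two. The initial window therefore satisfies (1) and (2). It satisfies (3) because $\sum_S|S|=pn$.

Say that $I'$ \emph{refines} $I$ if both its ends fit $I$ and are exact on all groups that are large in $I$. In that case every candidate undecided in $I'$ is undecided in $I$, and every vector that fits $I'$ fits $I$. Together with the previous paragraph, this shows that $I'$ inherits (1) and (2). We use two operations.

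\medskip\noindent\emph{Cleaning.}
Let $z$ be on the list. Consider the polytope of vectors in $[0,1]^B$ that agree with $z$ on its integral coordinates, have size $|z|$, and are exact on every group that is large in a window adjacent to $z$. It contains $z$ by (1). We replace $z$ with a vertex of this polytope. If $g$ groups are involved, the vertex has at most $g+1$ fractional coordinates. The new windows refine the old ones and have the same lengths. Their weights and their numbers of large groups do not increase.

\medskip\noindent\emph{Splitting.}
While some window has a large group, we pick a window $I$ with the \emph{greatest} number $\beta$ of large groups. Let $\mathcal L$ be the family of these groups, and let $U$, $u_S$ and $\omega(I)$ refer to this moment. By (3) we have $\ell\ge2$. We clean both ends of $I$, and call the results $z$ and $z'$. By the choice of $I$, each has at most $2\beta+1$ fractional coordinates.

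Let $Q$ be the set of candidates with $\{z_c,z'_c\}=\{0,1\}$, and let $\theta=\lfloor\ell/2\rfloor/\ell\in[1/3,1/2]$. Take a vertex $\tau$ of the nonempty polytope in $[0,1]^Q$ given by
\[
\sum_{c\in S\cap Q}(\tau_c-\theta)=0,\qquad\sum_{c\in S\cap Q}(\tau_c-\theta)(z'_c-z_c)=0\qquad(S\in\mathcal L\cup\{B\}).
\]
It has at most $2\beta+2$ fractional coordinates. Let $y_c=z_c+\tau_c(z'_c-z_c)$ for $c\in Q$, and $y_c=z_c+\theta(z'_c-z_c)$ otherwise. Then $|y|=|z|+\lfloor\ell/2\rfloor$, and $y$ is exact on all groups in $\mathcal L$. We insert $y$ between $z$ and $z'$. Both new windows refine $I$, so only (3) needs checking.

Let $F$ be the set of candidates that are fractional in $z$, $z'$ or $\tau$. Then $|F|\le6\beta+4\le10\beta$. Let $I'$ be a new window, of length $\vartheta\ell$, where $\vartheta\in\{\theta,1-\theta\}$. Outside $F$, the undecided candidates of the left window are those with $\tau_c=1$, and those of the right window are those with $\tau_c=0$. Hence $I'$ has at most $\vartheta|U|+|F|$ undecided candidates, and at most $\vartheta u_S+|S\cap F|$ of them lie in a group $S\in\mathcal L$. The contribution of $S$ to the sum in $\omega(I')$ is therefore at most
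\[
\vartheta(u_S-L/4)+|S\cap F|-L/12 .
\]
If $S$ is still large, this follows from $1-\vartheta\ge1/3$. If it is not, its contribution is zero, while $\vartheta(u_S-L/4)\ge L/4$. Since $\sum_S|S\cap F|\le10p\beta$ and $\varepsilon L=240p$, we obtain
\[
\omega(I')\le\vartheta\,\omega(I)+10\beta+10\varepsilon\beta-20\beta\le\vartheta\,\omega(I)\le(1+\varepsilon)\vartheta\ell .
\]

\noindent\emph{Reading off the committees.}
Each split adds a new integer size to the list, so after fewer than $n$ splits no window has a large group. We now clean all vectors. Each then has at most one fractional coordinate and an integer size, so it is the indicator vector of a committee.

Consider a window in which $b$ candidates leave and $\ell+b$ enter. By (3), $\ell+2b\le(1+\varepsilon)\ell$, that is, $bT\le\ell$. We cross the window in $\ell$ steps. In steps $T,2T,\ldots,bT$ we dismiss one leaving candidate and admit two entering ones. In every other step we admit one. All these committees fit the window, so (2) bounds their errors by $L$. Dismissals are at least $T$ steps apart, also across windows.

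We solve $O(n)$ linear programs. Their data are small integers and ratios of small integers, so the running time is polynomial.
\end{proof}

\begin{theorem}\label{thm:grow}
Consider a database with $p$ attributes, a target $\pi$ that is attainable at size $n$, and an integer $T\ge2$. There are committees $W_0,\ldots,W_n$ with $|W_k|=k$, each of deviation at most $121pT$, such that at most one dismissal occurs in any $T$ consecutive steps. For rational $\pi$ they can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $y$ witness attainability, so that $|y|=n$. We round $y$ by the method of Beck and Fiala~\cite{BF}. While the set $F$ of fractional coordinates is nonempty, it has at least two elements. Fewer than $|F|/2$ groups have more than $2p$ members in $F$. Preserving the sums over these groups, and the size, thus takes fewer than $|F|$ equations. Passing to a vertex of the corresponding polytope in $[0,1]^F$ makes another coordinate integral.

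The sum over a group changes only after it has at most $2p$ fractional members. We therefore end with a committee $B$ of size $n$ and deviation at most $2p$. Proposition~\ref{prop:grow}, applied to $B$, gives deviations of at most $120pT+2p\le121pT$.
\end{proof}

We also get a constructive counterpart of Theorem~\ref{thm:swap}, with a nearly minimal number of swaps.

\begin{corollary}\label{cor:short}
Let $|A|=|B|$, $n=|A\setminus B|$, and let $T\ge2$ be an integer. One can compute in polynomial time a swap path from $A$ to $B$ with at most $(1+2/T)n$ swaps and detour at most $240pT+1$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:grow} to $A\setminus B$ and to $B\setminus A$, obtaining sequences $(A_k)$ and $(B_k)$. The committee $(A\setminus A_k)\cup B_k$ has error at most $240pT$ for $t=k/n$. Passing from $k-1$ to $k$ takes one swap, plus one for each dismissal in either sequence. This gives the bound on the length. Each such passage has at most three swaps, so every intermediate committee is one swap away from one of these committees.
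\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Apportionment with Several Attributes}

Lang and Skowron~\cite{LS} introduced the model and studied its axioms and its complexity. Cembrano, Correa and Verdugo~\cite{CCV} use iterated rounding to bound the violation of marginals in multidimensional apportionment, for a fixed house size. G\"olz, Peters and Procaccia~\cite{GPP} combine house monotonicity with quota and with proportionality in expectation, for a single attribute.

\subsection{Discrepancy and the Steinitz Problem}

Guo, Fang and Lu proved the Koml\'os conjecture~\cite{GFL1} and later gave an algorithm~\cite{GFL2}, which is the closest technical source of Section~\ref{sec:swap}. Both results concern a single signing. Kintali~\cite{Kin} showed that no constant bounds all signed prefixes when the order of the vectors is prescribed.

The rearrangement bounds from Section~\ref{sec:prelim} give nested committees, and shortest swap paths, with errors $O(\sqrt{p\log m})$ and $O(\sqrt{pd})$. Altschuler and Tikhomirov~\cite{AT} obtain prefix discrepancy $O(\sqrt p)$ for $p$-sparse vectors when $p$ is slightly larger than the logarithm of their number. Our results remove the dependence on both $m$ and $d$ for every $p$, and in exchange they allow backward steps. Smirnov and Vershynin~\cite{SV} study a different relaxation, in which a few steps of a walk with random signs are discarded.

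\subsection{Recourse and Solution Spaces}

Gupta et al.~\cite{Gup} and Akbas and Sra~\cite{AS} maintain low-discrepancy signings under insertions and deletions. Like Section~\ref{sec:grow}, they use a hierarchy of fractional solutions with few fractional coordinates. Their updates are chosen by an adversary, and for general vectors their bounds on the number of sign changes per update grow with the dimension. We choose the order ourselves, and need at most one dismissal per step. Gamarnik et al.~\cite{Gam} study geometric barriers in the solution spaces of random discrepancy problems. Theorem~\ref{thm:walk} concerns worst-case instances, with a large constant as slack.

\section{Discussion of the Results and of their Limits}\label{sec:discussion}

\subsection{Full House Monotonicity}

Theorem~\ref{thm:grow} makes dismissals rare but does not exclude them, so it does not give a house monotone rule with an error depending only on $p$. We leave open whether such a rule exists for every $p$. An error of order $\sqrt p$ is unavoidable for any rule: in Example~\ref{ex:lower}, take $A$ alone as the database and $k/2$ as the size. Theorem~\ref{thm:grow} is of interest when the domains are large. For domains of bounded size, the classical Steinitz bound~\cite{GS} already gives nested committees with error $O(p)$.

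\subsection{The Length of Swap Paths}

Our only bound on the length of the path in Theorem~\ref{thm:swap} is the trivial one, $2^{|A\setminus B|}$. Corollary~\ref{cor:short} has linear length, but its detour is $O(p)$. We do not know whether detour $O(\sqrt p)$ can always be combined with polynomial length.

\subsection{Unattainable Targets}

If the target is not attainable, every committee of the given size may have a large deviation. Proposition~\ref{prop:grow} can still be applied to any final committee, such as the one chosen by the multi-attribute Hamilton or d'Hondt rule. The smaller committees then follow its proportions, which need not be the best ones available at their own sizes.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a constant factor, how much representativeness may have to be given up when a committee is changed one member at a time. In the worst case it is $\Theta(\sqrt p)$ seats per attribute value, however large the pool and the domains are. For attainable targets we have also confined the Alabama paradox to one dismissal in every $T$ enlargements, at a cost of $O(pT)$ seats. A constant bound for the Steinitz problem without backtracking would strengthen both results.

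\begin{thebibliography}{99}
\bibitem{AS} E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
\bibitem{AT} D. J. Altschuler and K. Tikhomirov. Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
\bibitem{BY} M. Balinski and H. P. Young. The quota method of apportionment. \emph{American Mathematical Monthly}, 82:701--730, 1975.
\bibitem{Ban} W. Banaszczyk. On series of signed vectors and their rearrangements. \emph{Random Structures \& Algorithms}, 40(3):301--316, 2012.
\bibitem{BJ} N. Bansal and H. Jiang. Decoupling via affine spectral-independence: Beck--Fiala and Koml\'os bounds beyond Banaszczyk. In \emph{Proceedings of STOC}, pages 432--442, 2026.
\bibitem{BN} N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.
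\bibitem{CCV} J. Cembrano, J. Correa, and V. Verdugo. Multidimensional political apportionment. \emph{Proceedings of the National Academy of Sciences}, 119, 2022.
\bibitem{Gam} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, W. Perkins, and C. Xu. Geometric barriers for stable and online algorithms for discrepancy minimization. arXiv:2302.06485, 2023.
\bibitem{GPP} P. G\"olz, D. Peters, and A. D. Procaccia. In this apportionment lottery, the house always wins. arXiv:2202.11061, 2022.
\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14:125--126, 1980.
\bibitem{GK} N. Guillen and V. A. Kobzar. The Koml\'os conjecture for complex discrepancy. arXiv:2609.15071, 2026.
\bibitem{GFL2} S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
\bibitem{GFL1} S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
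\bibitem{Gup} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. Online discrepancy with recourse for vectors and graphs. arXiv:2111.06308, 2021.
\bibitem{Kin} S. Kintali. On the fixed-order strong Koml\'os conjecture. Manuscript, 2026.
\bibitem{LS} J. Lang and P. Skowron. Multi-attribute proportional representation. \emph{Artificial Intelligence}, 263:74--106, 2018. arXiv:1509.03389.
\bibitem{Mil} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{OAI} OpenAI. The Euclidean Steinitz--Bergstr\"om theorem. Preprint, github.com/openai/math, 2026.
\bibitem{SV} G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
\bibitem{Tij} R. Tijdeman. The chairman assignment problem. \emph{Discrete Mathematics}, 32:323--330, 1980.
\end{thebibliography}

\appendix
\section{Proofs of the Properties of the Potential}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
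We start with two estimates. First, if $J_r\subseteq Y\subseteq J$, then
\begin{equation}\label{eq:peel}
\sum_{c\in Y\setminus J_r}|a_{rc}|\le2\sqrt K\big(\sqrt{N_r(Y)}-\sigma_r\big).
\end{equation}
Indeed, if $Y\ne J_r$, then by maximality of the core some $c\in Y\setminus J_r$ has $a_{rc}=0$ or $Ka_{rc}^2>N_r(Y)$. In the second case, removing $c$ lowers $\sqrt{N_r(Y)}$ by at least $a_{rc}^2/(2\sqrt{N_r(Y)})\ge|a_{rc}|/(2\sqrt K)$. Removing such elements one by one proves~\eqref{eq:peel}.

Second, suppose that $x\in[0,1]^n$, that $r$ is not large, and that $e_r(x)=0$. We have $0\le a_{rc}^+-a_{rc}x_c\le|a_{rc}|$ and $x_c(1-x_c)\le1/4$. By~\eqref{eq:peel} with $Y=J$, and since $\sigma_r\le\sqrt K$,
\[
s_r(x)\ge5K-2\sqrt K(\sqrt K-\sigma_r)-\tfrac{13}4\sqrt K\sigma_r\ge K .
\]
If $r$ is medium, this gives $w_r\sigma_r^2\le1$. By the Cauchy--Schwarz inequality, $q_rq_r^\top\preceq\sigma_r^2\diag(q_r)$. Hence in this case
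\begin{equation}\label{eq:reserve}
w_rq_rq_r^\top\preceq\diag\big((a_{rc}^2)_{c\in J}\big).
\end{equation}

(i) For a large row, $e_r(x)=0$. For any other row, $0\le s_r(x)\le5K-e_r(x)$.

(ii) At $x=t\one$ all $e_r(x)$ vanish, so all slacks are at least $K$. By~\eqref{eq:reserve} and $\sum_ra_{rc}^2\le1$, we have $\lambda_{[n]}(x)\le2$. Thus $\Phi_{[n]}(x)\le1/4$.

(iii) We use primes for quantities defined from $J'=J\setminus\{c\}$. A row that is large for $J'$ is large for $J$, and so has $e_r(x)=0$. A row that is large for $J$ only has $s'_r(x)\ge K$ by the second estimate.

Consider a row that is not large for $J$. We have $J'_r\subseteq J_r\cap J'$. By~\eqref{eq:peel}, applied to $J'$ and $Y=J_r\cap J'$, the sum over the free coordinates outside the core grows by at most $2\sqrt K(\sigma_r-\sigma'_r)$. Let $\mathcal E=\sum_{j\in J_r}a_{rj}^2x_j(1-x_j)$. Since $\mathcal E'\le\mathcal E$ and $\mathcal E'\le\sigma_r'^2/4$, we have
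\[
\frac{\mathcal E'}{\sigma'_r}-\frac{\mathcal E}{\sigma_r}\le\frac{\sigma_r-\sigma'_r}4 ,
\]
where a fraction belonging to an empty core is read as zero. Altogether,
\[
s'_r(x)-s_r(x)\ge\big(3-2-\tfrac14\big)\sqrt K(\sigma_r-\sigma'_r)\ge0 .
\]
A row that is small for $J$ remains small. Thus $x\in P_{J'}$, and all medium slacks for $J'$ are positive.

Let $\tilde M$ arise from $M_{J'}(x)$ by replacing the term of each row that was large and is now medium with the right-hand side of~\eqref{eq:reserve} for $J'$. Then $M_{J'}(x)\preceq\tilde M$. The matrix $\tilde M$ has nonnegative entries, and it is entrywise at most the principal submatrix of $M_J(x)$ on $J'$. Hence $\lambda_{J'}(x)\le\lambda_J(x)$, and so $\Phi_{J'}(x)\le\Phi_J(x)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $\nu=|J|$, $M=M_J(x)$ and $\lambda=\lambda_J(x)$. As $\Phi_J(x)\le1$, we have $\lambda\le9$. Dots denote derivatives at $x$ in a direction $h\in\R^J$. We impose at most $56\nu/K$ homogeneous linear conditions on $h$. They leave a space of dimension at least $0.44\nu\ge3$.

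Since $\sum_rN_r(J)\le\nu$, feasibility takes at most $\nu/K$ conditions. If $\lambda\le8$, then $\ddot\Phi_J=-2\|h\|_2^2/n$, and we are done. So assume that $\lambda>8$. From now on, sums over $r$ range over medium rows. Let $M_0=\sum_rw_rq_rq_r^\top$. The matrix $M-M_0$ is positive semidefinite and has norm at most $2$. In particular,
\begin{equation}\label{eq:mass}
\sum_rw_r\sigma_r^4=\one^\top M_0\one\le\lambda\nu .
\end{equation}

\emph{Rows with little slack.} A medium row with $s_r\le\sqrt K\sigma_r$ has $w_r\sigma_r^4\ge K$. By~\eqref{eq:mass} there are at most $9\nu/K$ such rows. For each of them we require $\dot s_r=0$.

\emph{Large eigenvalues.} The definition of the core gives $\|q_r\|_2^2\le\sigma_r^4/K$, so $\tr M_0\le\lambda\nu/K$ by~\eqref{eq:mass}. Let $\xi=\xi_1,\ldots,\xi_\nu$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\cdots\ge\lambda_\nu$. If $\lambda_i\ge\lambda/2$, then the $i$-th largest eigenvalue of $M_0$ is at least $\lambda/2-2\ge\lambda/4$. There are thus at most $4\nu/K$ such indices $i$. For each of them we require $\xi_i^\top\dot M\xi=0$. The condition for $i=1$ says that $\dot\lambda=0$. The second derivative of the simple eigenvalue $\lambda$ is
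\[
\ddot\lambda=\xi^\top\ddot M\xi+2\sum_{i\ge2}\frac{(\xi_i^\top\dot M\xi)^2}{\lambda-\lambda_i}
\le\xi^\top\ddot M\xi+\frac4\lambda\|\dot M\xi\|_2^2 .
\]
Let $\mu_r=\langle q_r,\xi\rangle$, so that $\dot M\xi=\sum_r\dot w_r\mu_rq_r$. The matrix with columns $\sqrt{w_r}\,q_r$ has squared norm $\|M_0\|\le\lambda$. Therefore $\|\dot M\xi\|_2^2\le\lambda\sum_r\mu_r^2\dot w_r^2/w_r$. Direct differentiation gives
\[
\dot w_r=-\frac{4w_r\dot s_r}{s_r},\qquad
\ddot w_r=\frac{20w_r\dot s_r^2}{s_r^2}-\frac{4w_r\ddot s_r}{s_r},\qquad
\ddot s_r=\frac{2\sqrt K}{\sigma_r}\sum_{c\in J_r}a_{rc}^2h_c^2 .
\]
Put $\gamma_r=w_r\mu_r^2/(\sqrt K\sigma_rs_r)\ge0$. Each medium row has $\dot s_r=0$ or $s_r>\sqrt K\sigma_r$. Substituting, we get
\begin{equation}\label{eq:second}
\ddot\lambda\le\sum_rw_r\mu_r^2\Big(\frac{84\dot s_r^2}{s_r^2}-\frac{4\ddot s_r}{s_r}\Big)
\le84\sum_r\gamma_r\dot s_r^2-8K\sum_r\gamma_r\sum_{c\in J_r}a_{rc}^2h_c^2 .
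\end{equation}

\emph{A trace bound.} We have $\dot s_r=\langle g_r,h\rangle$, where $g_r$ is supported on $J_r$ and
\[
|g_{rc}|=\Big|a_{rc}+\frac{\sqrt K}{\sigma_r}a_{rc}^2(1-2x_c)\Big|\le2|a_{rc}| .
\]
Write the right-hand side of~\eqref{eq:second} as $h^\top Hh-8K\,h^\top Dh$, where $H=84\sum_r\gamma_rg_rg_r^\top$ and $D$ is diagonal. Then $H_{cc}\le336D_{cc}$ for all $c$. Coordinates with $D_{cc}=0$ occur in neither form. On the other coordinates, $D^{-1/2}HD^{-1/2}$ is positive semidefinite and has trace at most $336\nu$. So at most $42\nu/K$ of its eigenvalues exceed $8K$. We require $D^{1/2}h$ to be orthogonal to the corresponding eigenvectors, which gives $\ddot\lambda\le0$.

We have used at most $(1+9+4+42)\nu/K=56\nu/K$ conditions. Every nonzero $h$ that satisfies them has
\[
\ddot\Phi_J=6(\lambda-8)\dot\lambda^2+3(\lambda-8)^2\ddot\lambda-\frac2n\|h\|_2^2<0 . \qedhere
\]
\end{proof}

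\end{document}
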